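\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vpi}{\varphi}
\newcommand{\ep}{\varepsilon}

\newtheorem*{thA}{Theorem~A}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Segments, double cones, and Gaussian shifts]{Segments, double cones, and exact bounds for Gaussian shifts of even unimodal functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

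\begin{abstract}
Let $X$ be a nondegenerate centered Gaussian vector in $\R^n$, and let $w\ge0$ be an even unimodal function with $\E w(X)>0$. We bound $\E w(X-v)/\E w(X)$ from above by the supremum of the analogous ratios for the segments $[-z,z]$ contained in $\{w>0\}$. We bound it from below by the ratio for an infinitely thin double cone with vertices $\pm z$, where $z$ is any maximum point of $w$. The upper bound is the best possible for every prescribed set $\{w>0\}$, and the lower bound for every prescribed $z$ and $n$. They sharpen the two bounds of Pinelis. The upper bound is also evaluated in closed form up to a factor of $13$, which sharpens an inequality of Kuelbs, Li and Linde. Further results concern two arbitrary shifts, the rate of change along a ray, and the power of tests with symmetric convex acceptance regions.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

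Let $X$ be a centered Gaussian vector in $\R^n$ with a nonsingular covariance matrix $\Sigma$. Anderson's theorem \cite{anderson} implies that $\E w(X-v)\le\E w(X)$ for every even unimodal $w\colon\R^n\to[0,\infty)$ and every $v\in\R^n$. To discuss how much is lost in the shift, we use throughout the inner product and norm
\[
\ip xy:=x^{\top}\Sigma^{-1}y,\qquad \|x\|:=\ip xx^{1/2}.
\]

Pinelis \cite[Theorem~2.1]{pinelis} proved that, if $\E w(X)>0$, $\|u\|=1$ and $t\ge0$, then
\begin{equation}\label{eq:pin}
e^{-t^2/2}\le\frac{\E w(X-tu)}{\E w(X)}\le r_t(a):=\frac{\Phi(t+a)-\Phi(t-a)}{\Phi(a)-\Phi(-a)}.
\end{equation}
Here $\Phi$ is the standard normal distribution function, $a:=\sup\{\ip uz\colon w(z)>0\}$, and $r_t(\infty):=1$. These bounds are optimal if $a$ is all that is known about $w$. However, the upper one uses only the width of $\{w>0\}$ in one direction, and the lower one does not depend on $w$.

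A different upper bound is due to Kuelbs, Li and Linde \cite{KLL}; see also \cite[Proposition~3.1]{lambley}. It concerns balls in Banach spaces, and for a symmetric convex body $A\subset\R^n$ it reads
\begin{equation}\label{eq:KLL}
\P(X\in v+A)\le e^{-\dist(v,A)^2/2}\,\P(X\in A).
\end{equation}
There is also a standard lower bound. For $z\in A$ and $0\le s<1$, apply the first inequality in \eqref{eq:pin} to the subset $v-sz+(1-s)A$ of $v+A$ and rescale, to get
\begin{equation}\label{eq:old-lower}
\P(X\in v+A)\ge(1-s)^n e^{-\|v-sz\|^2/2}\,\P(X\in A).
\end{equation}
Shift inequalities in terms of the value of $\P(X\in A)$, as in \cite{KL}, use information of another kind and are not considered here.

In this paper we find the supremum of the ratio in \eqref{eq:pin} when the whole set $\{w>0\}$ is prescribed, and its infimum when one maximum point of $w$ is prescribed. The supremum is approached by thin neighborhoods of segments, in general not parallel to the shift. The infimum is approached by thin double cones. The resulting bounds imply \eqref{eq:pin}, \eqref{eq:KLL} and \eqref{eq:old-lower}. Already in the plane, the new upper bound can be smaller than both earlier ones by an arbitrarily large factor. We also find the supremum and the infimum of $\E w(X-v)/\E w(X-v')$ for any two shifts, again with $\{w>0\}$ prescribed.

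The proof of \eqref{eq:pin} integrates out the directions orthogonal to $u$, after which only the width $a$ remains visible. Our upper bounds rest instead on the following case of the localization theorem of Kannan, Lov\'asz and Simonovits \cite[Section~2]{KLS}; see also \cite[Lemma~3.3]{KV}.

\begin{thA}
Let $f_1,\dots,f_4\colon\R^n\to[0,\infty)$ be continuous. Suppose that
\begin{equation}\label{eq:four}
J(f_1)J(f_2)\le J(f_3)J(f_4)
\end{equation}
for every functional of the form
\begin{equation}\label{eq:needle}
J(f)=\int_{-a}^a f(x+s\theta)\,e^{cs}\,ds,
\end{equation}
where $x\in\R^n$, $\|\theta\|=1$, $0<a<\infty$ and $c\in\R$. Then \eqref{eq:four} holds for $J(f)=\int_{\R^n}fF$ whenever $F\colon\R^n\to[0,\infty)$ is log concave and has compact support.
\end{thA}

The one-dimensional fact needed to apply Theorem~A is an inequality of the Griffiths--Hurst--Sherman type (cf.\ \cite{EMN}), for which we include a short proof. For the lower bound we derive a differential inequality for the halfspace depth along the segment $[0,z]$. This uses two classical ideas. One is comparison with a cone, as in Gr\"unbaum \cite{grunbaum}. The other goes back to Dupin (see \cite{NSW}): if a hyperplane cuts off the least mass among all hyperplanes through a given point, then that point is the barycenter of the section.

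\medskip

The following conventions apply from now on.
\begin{itemize}
\item $w\colon\R^n\to[0,\infty)$ is even, $\E w(X)>0$, and $w$ is unimodal in the sense that all the sets $\{w>c\}$ are convex. Hence $w\le w(0)$.
\item $A_w:=\{x\colon w(x)>0\}$ and $B_w:=\{x\colon w(x)=w(0)\}$.
\item $A$ and $K$ are convex subsets of $\R^n$ that are symmetric about $0$ and have nonempty interior. They may be unbounded. The indicator of $A$ is $\I_A$.
\item $g_w(v):=\E w(X-v)$ and $g_A(v):=\P(X\in v+A)$.
\item $u$ and $\theta$ are vectors of norm $1$.
\item $\vpi:=\Phi'$ and $\vpi_n(x):=(2\pi)^{-n/2}e^{-\|x\|^2/2}$.
\item For $v,z\in\R^n$ and integers $k\ge0$,
\begin{equation}\label{eq:R}
R_k(v,z):=\frac{\int_{-1}^1(1-|s|)^k e^{-\|v+sz\|^2/2}\,ds}{\int_{-1}^1(1-|s|)^k e^{-\|sz\|^2/2}\,ds}.
\end{equation}
This is continuous and even in $z$. Also, $R_k(v,0)=e^{-\|v\|^2/2}$ and
\begin{equation}\label{eq:R0}
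R_0(v,a\theta)=e^{-(\|v\|^2-\ip v\theta^2)/2}\,r_{|\ip v\theta|}(a)\le1\qquad(a>0).
\end{equation}
\item For a nonempty set $B\subseteq\R^n$,
\[
L(v|B):=\sup_{z\in B}R_{n-1}(v,z),\qquad U(v|B):=\sup_{z\in B}R_0(v,z).
\]
\end{itemize}

\section{Statements of results}\label{results}

\subsection{Exact upper and lower bounds for one shift}

\begin{theorem}\label{th:main}
For every $v\in\R^n$,
\begin{equation}\label{eq:main}
L(v|B_w)\le\frac{\E w(X-v)}{\E w(X)}\le U(v|A_w).
\end{equation}
\end{theorem}

All proofs are deferred to Section~\ref{proofs}. For $w=\I_A$ we have $A_w=B_w=A$, so the two bounds differ only through the weight $(1-|s|)^{n-1}$ in \eqref{eq:R}.

\begin{corollary}\label{cor:A}
For every $v\in\R^n$,
\[
\sup_{z\in A}R_{n-1}(v,z)\le\frac{\P(X\in v+A)}{\P(X\in A)}\le\sup_{z\in A}R_0(v,z).
\]
\end{corollary}

The bounds are exact in the following sense.

\begin{proposition}\label{prop:exact}
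Let $n$, $\Sigma$ and $v$ be arbitrary.
\begin{enumerate}[(i)]
\item For every $K$,
\[
\sup_{w\colon A_w=K}\frac{g_w(v)}{g_w(0)}=\sup_{A\subseteq K}\frac{g_A(v)}{g_A(0)}=U(v|K).
\]
\item For every $z\in\R^n$,
\[
\inf_{w\colon B_w\ni z}\frac{g_w(v)}{g_w(0)}=\inf_{A\ni z}\frac{g_A(v)}{g_A(0)}=R_{n-1}(v,z).
\]
\end{enumerate}
\end{proposition}

Part~(ii) shows that $R_{n-1}(v,z)$ is at least the factor in \eqref{eq:old-lower}, for every $s$. It concerns one prescribed point; we do not claim that $L(v|B_w)$ is optimal when all of $B_w$ is prescribed.

The next statement says precisely when \eqref{eq:main} is strictly better than \eqref{eq:pin}.

\begin{proposition}\label{prop:compare}
Let $t>0$ and $a:=\sup_{z\in A_w}\ip uz\in(0,\infty]$.
\begin{enumerate}[(i)]
\item $L(tu|B_w)\ge e^{-t^2/2}$, with equality if and only if $B_w$ is orthogonal to $u$. In particular, the inequality is strict whenever $w=\I_A$.
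\item $U(tu|A_w)\le r_t(a)$, with equality if and only if $su\in A_w$ for all $s\in(-a,a)$.
\end{enumerate}
\end{proposition}

For example, if $\Sigma=I_n$ and $A_w$ is an ellipsoid, then the upper bound is strictly improved unless $u$ is a principal direction. In general, for $t>0$ we have $U(tu|A_w)<1$ unless $A_w$ contains the line $\R u$, whereas $r_t(a)=1$ as soon as $a=\infty$.

Up to an absolute constant, the supremum defining $U$ can be evaluated.

\begin{theorem}\label{th:explicit}
Let $p$ be the point of the closure of $K$ nearest to $v$, so that $\ip{v-p}p\ge0$. Put
\begin{equation}\label{eq:V}
V(v|K):=e^{-\|v-p\|^2/2}\,\min\Big(1,\frac{\|p\|+2}{\ip{v-p}p}\Big),
\end{equation}
where the minimum is $1$ if the denominator vanishes. Then
\[
\tfrac1{13}\,V(v|K)\le U(v|K)\le V(v|K).
\]
\end{theorem}

Thus the right-hand side of \eqref{eq:KLL} may be multiplied by the minimum in \eqref{eq:V}. By Proposition~\ref{prop:exact}(i), no bound on the ratio valid for all $A\subseteq K$ can be smaller than $V(v|K)/13$, whatever $K$ and $v$ are.

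\begin{remark}
Let $\Sigma=I_2$, $K=[-b,b]^2$ and $v=(b^2,2b^2)$, with $b\to\infty$. Then $p=(b,b)$ and $\ip{v-p}p=3b^3-2b^2$. So $U(v|K)$ is of the order $b^{-2}e^{-d^2/2}$, where $d:=\|v-p\|$. In \eqref{eq:pin} we have $t=\sqrt5\,b^2$ and $a=3b/\sqrt5$, whence $(t-a)^2=d^2-b^2/5$ and $r_t(a)\sim\vpi(t-a)/t$. Therefore the upper bounds on the ratio given by \eqref{eq:KLL} and \eqref{eq:pin} exceed $U(v|K)$ by factors of the orders $b^2$ and $e^{b^2/10}$, respectively.
\end{remark}

The upper bounds do not involve $n$, and they extend to infinite dimensions for Cameron--Martin shifts.

\begin{corollary}\label{cor:banach}
Let $G$ be a centered Gaussian vector in a separable Banach space, with Cameron--Martin space $H$. Let $C$ be a closed symmetric convex set with $\P(G\in C)>0$. Then, for $v\in H$,
\[
\frac{\P(G\in v+C)}{\P(G\in C)}\le U(v|C\cap H)\le V(v|C\cap H),
\]
where $U$ and $V$ are computed with the inner product of $H$.
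\end{corollary}

\subsection{Two shifts and the rate of change}

The upper bound in \eqref{eq:main} is the case $v'=0$ of the following result, in which $v$ and $v'$ need not be collinear.

\begin{theorem}\label{th:two}
For all $v,v'\in\R^n$,
\begin{equation}\label{eq:two}
\inf_{z\in A_w}\frac{R_0(v,z)}{R_0(v',z)}\le\frac{\E w(X-v)}{\E w(X-v')}\le\sup_{z\in A_w}\frac{R_0(v,z)}{R_0(v',z)}.
\end{equation}
\end{theorem}

By \cite{pinelis}, $\frac d{dt}\ln g_w(tu)\ge-t$ for $t\ge0$. Theorem~\ref{th:two} yields a bound in the other direction. Let
\[
\tau(a):=1-\frac{2a\vpi(a)}{2\Phi(a)-1},\qquad
\kappa(u|K):=1-\sup_{z\in K\setminus\{0\}}\tau(\|z\|)\frac{\ip uz^2}{\|z\|^2}.
\]
Here $\tau(a)$ is the variance of the standard normal law conditioned on $[-a,a]$.

\begin{corollary}\label{cor:der}
For all $t\ge0$,
\begin{equation}\label{eq:der}
\frac d{dt}\ln\E w(X-tu)\le\sup_{z\in A_w}\frac\partial{\partial t}\ln R_0(tu,z)\le-\kappa(u|A_w)\,t.
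\end{equation}
Moreover, $\kappa(u|A_w)>0$ unless $A_w$ contains the line $\R u$.
\end{corollary}

\begin{proposition}\label{prop:exact2}
Fix $K$, $v$, $v'$, $u$ and $t\ge0$. Let $\mathcal W$ be either of the classes $\{w\colon A_w=K\}$ and $\{\I_A\colon A\subseteq K\}$. With $K$ in place of $A_w$, both bounds in \eqref{eq:two} and the first bound in \eqref{eq:der} are the best possible over $w\in\mathcal W$. Also, $\kappa(u|K)$ is the largest $\kappa$ such that $\frac d{ds}\ln g_w(su)\le-\kappa s$ for all $s\ge0$ and $w\in\mathcal W$.
\end{proposition}

For $v'=0$ the infimum in \eqref{eq:two} equals $e^{-\|v\|^2/2}$. So knowledge of $A_w$ alone cannot improve the lower bound in \eqref{eq:pin}, which is why $B_w$ appears in Theorem~\ref{th:main}.

\subsection{Hypothesis testing}

Suppose that we observe $Y=\mu+X$, with $\Sigma$ known, and reject the hypothesis $\mu=0$ when $Y\notin A$. The size of this test is $\alpha=1-g_A(0)$ and its power is $\pi(\mu)=1-g_A(\mu)$. Corollary~\ref{cor:A} and Theorem~\ref{th:explicit} therefore give the following.

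\begin{corollary}\label{cor:test}
For every $\mu\in\R^n$,
\[
1-(1-\alpha)V(\mu|A)\le1-(1-\alpha)U(\mu|A)\le\pi(\mu)\le1-(1-\alpha)L(\mu|A).
\]
\end{corollary}

By Proposition~\ref{prop:compare}, for $\mu\ne0$ the interval for the power given by $U$ and $L$ is a proper subinterval of the one given by \eqref{eq:pin}. No optimality for a prescribed $\alpha$ is claimed.

\section{Proofs}\label{proofs}

We begin with Theorem~\ref{th:two}, which contains the upper bound in Theorem~\ref{th:main}. The lower bound comes next. We then prove Corollary~\ref{cor:der} and the three propositions, and finish with Theorem~\ref{th:explicit} and Corollary~\ref{cor:banach}.

After the substitution $x\mapsto\Sigma^{-1/2}x$ we may assume that $\Sigma=I_n$, so that $X$ has density $\vpi_n$. The boundary of a convex set is Lebesgue null and $R_k$ is continuous. Hence replacing $A$ by its closure changes neither $g_A$ nor any of our bounds.

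Let $W$ be a random vector with density $w\vpi_n/g_w(0)$. Let $S_{k,z}$ be a random variable with density proportional to $(1-|s|)^ke^{-s^2\|z\|^2/2}$ on $[-1,1]$. Expanding the squared norms and using symmetry, we get
\begin{equation}\label{eq:cosh}
\begin{aligned}
g_w(v)/g_w(0)&=e^{-\|v\|^2/2}\E\cosh\ip vW,\\
R_k(v,z)&=e^{-\|v\|^2/2}\E\cosh(S_{k,z}\ip vz).
\end{aligned}
\end{equation}
As in \cite{pinelis}, we pass from sets to functions by the formula
\begin{equation}\label{eq:layer}
g_w(v)=\int_0^{w(0)}\P(X\in v+\{w>c\})\,dc.
\end{equation}
For $0<c<w(0)$ the set $\{w>c\}$ is symmetric and convex, and it lies between $B_w$ and $A_w$. If its interior is empty, the integrand vanishes for all $v$.

\medskip

The proof of Theorem~\ref{th:two} requires one lemma.

\begin{lemma}\label{lem:1d}
Let $0<a<\infty$ and $\ell_a(m):=\ln\int_{-a}^ae^{ms-s^2/2}\,ds$. Then $\ell_a''$ is even, positive, and nonincreasing on $[0,\infty)$. Moreover, for all $m,t,t'\in\R$,
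\begin{multline}\label{eq:1d}
\ell_a(m+t)+\ell_a(m-t)-\ell_a(m+t')-\ell_a(m-t')\\
\le2\max\big(0,\ell_a(t)-\ell_a(t')\big).
\end{multline}
\end{lemma}

\begin{proof}
Write $\ell=\ell_a$. The numbers $\nu:=\ell'(m)$, $\ell''(m)$ and $\ell'''(m)$ are the mean, the variance and the third central moment of the probability density
\[
\rho(s):=C\vpi(s-m)\I_{[-a,a]}(s),
\]
where $C$ is the normalizing constant. In particular, $\ell''>0$, and $\ell$ is clearly even.

Let $m\ge0$. Then $0\le\nu<a$ and $\nu-m=C\big(\vpi(a+m)-\vpi(a-m)\big)\le0$. Put $y_0:=a-\nu$ and $\Delta(y):=\rho(\nu+y)-\rho(\nu-y)$. If $0<y<y_0$, then both points $\nu\pm y$ lie in $[-a,a]$, and $\nu+y$ is at least as close to $m$ as $\nu-y$ is. So $\Delta(y)\ge0$. If $y>y_0$, then $\rho(\nu+y)=0$, and so $\Delta(y)\le0$. Since $\int_0^\infty y\Delta(y)\,dy=0$,
\[
\ell'''(m)=\int_0^\infty y\,(y^2-y_0^2)\Delta(y)\,dy\le0.
\]
This proves the first assertion.

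It follows that, for all $m\in\R$ and $t\ge0$,
\[
0\le\frac\partial{\partial t}\big(\ell(m+t)+\ell(m-t)\big)=\int_{m-t}^{m+t}\ell''\le\int_{-t}^t\ell''=2\ell'(t).
\]
In \eqref{eq:1d} we may assume that $t,t'\ge0$. It remains to integrate the first inequality of the last display if $t\le t'$, and the second one if $t>t'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Since $v$ and $v'$ can be interchanged, it suffices to prove the upper bound. By \eqref{eq:layer} we may assume that $w=\I_A$ with $A$ closed. Put
\[
\lambda:=e^{(\|v\|^2-\|v'\|^2)/2}\sup_{z\in A}\frac{R_0(v,z)}{R_0(v',z)},
\]
which we may assume to be finite. Taking $z=0$ and $z=a\theta$ and using \eqref{eq:cosh}, we see that
\begin{equation}\label{eq:lambda}
\ln\lambda\ge\max\big(0,\ell_a(\ip v\theta)-\ell_a(\ip{v'}\theta)\big)\quad\text{if }a>0\text{ and }a\theta\in A.
\end{equation}
Let $h_y(x):=e^{\ip yx}\vpi_n(x)$ and
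\[
f_1:=h_v,\qquad f_2:=h_{-v},\qquad f_3:=\lambda h_{v'},\qquad f_4:=\lambda h_{-v'}.
\]

Consider first a functional \eqref{eq:needle} with $x\pm a\theta\in A$. Since $A$ is symmetric and convex,
\[
a\theta=\tfrac12(x+a\theta)-\tfrac12(x-a\theta)\in A.
\]
With $m:=c-\ip x\theta$, for every $y\in\R^n$ we have
\[
J(h_y)=\vpi_n(x)\exp\big(\ip yx+\ell_a(m+\ip y\theta)\big).
\]
The terms $\pm\ip yx$ cancel in $J(h_y)J(h_{-y})$. So \eqref{eq:1d} and \eqref{eq:lambda} give \eqref{eq:four} for this $J$.

Next, let $\chi_j(x):=\min\big(1,j\dist(x,\R^n\setminus A)\big)$, with $\chi_j:=1$ if $A=\R^n$. This function is continuous, and $0\le\chi_j\le\I_A$. For an arbitrary $J$ of the form \eqref{eq:needle}, the functional $f\mapsto J(\I_Af)$ is either zero or a positive multiple of a functional of the kind just considered. Hence
\[
J(\chi_jf_1)J(\chi_jf_2)\le J(\I_Af_1)J(\I_Af_2)\le J(\I_Af_3)J(\I_Af_4)\le J(f_3)J(f_4).
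\]
Apply Theorem~A to $\chi_jf_1$, $\chi_jf_2$, $f_3$, $f_4$, with $F$ the indicator of $\{x\in A\colon\|x\|\le j\}$. Letting $j\to\infty$, we obtain
\[
\int_Ah_v\int_Ah_{-v}\le\lambda^2\int_Ah_{v'}\int_Ah_{-v'}.
\]
Since $\int_Ah_y=\int_Ah_{-y}=e^{\|y\|^2/2}g_A(y)$, this is the required bound.
\end{proof}

The lower bound in Theorem~\ref{th:main} will follow from a comparison of tails.

\begin{lemma}\label{lem:depth}
Suppose that $w$ is continuous and has compact support, and let $z\in B_w$. Then, for all unit vectors $\theta$ and all $\eta\in[0,1)$,
\[
\P(\ip\theta{W-\eta z}>0)\ge\P(S_{n-1,z}>\eta).
\]
\end{lemma}

\begin{proof}
Let $F:=w\vpi_n/g_w(0)$ be the density of $W$, and put
\[
T(\theta,\eta):=\P(\ip\theta{W-\eta z}>0),\qquad M(\theta,\eta):=\int_{\theta^\perp}F(\eta z+y)\,dy.
\]
For $n=1$, integration over $\theta^\perp=\{0\}$ means evaluation at $0$. As $F$ is continuous with compact support, $T$ is continuous, $M$ is bounded, and
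\begin{equation}\label{eq:dT}
\frac\partial{\partial\eta}T(\theta,\eta)=-\ip\theta z\,M(\theta,\eta).
\end{equation}
Hence the depth $m(\eta):=\min_\theta T(\theta,\eta)$ is a Lipschitz function of $\eta$. Also, $m(0)=1/2$, because $F$ is even. Let
\[
q(s):=(1-s)^{n-1}e^{-s^2\|z\|^2/2},\qquad Q(\eta):=\int_\eta^1q(s)\,ds.
\]
We shall show that
\begin{equation}\label{eq:ode}
m'(\eta)Q(\eta)+m(\eta)q(\eta)\ge0
\end{equation}
at every $\eta\in(0,1)$ where $m$ is differentiable. Then the locally Lipschitz function $m/Q$ is nondecreasing on $[0,1)$. So $m(\eta)\ge Q(\eta)/(2Q(0))=\P(S_{n-1,z}>\eta)$, as claimed.

Fix such an $\eta$, and choose $\theta$ with $T(\theta,\eta)=m(\eta)$. The nonnegative function $T(\theta,\cdot)-m$ vanishes at $\eta$. So, by \eqref{eq:dT},
\begin{equation}\label{eq:m'}
m'(\eta)=-\ip\theta z\,M(\theta,\eta).
\end{equation}
If $\ip\theta z\le0$, then \eqref{eq:ode} is immediate. Assume that $\ip\theta z>0$.

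Let $\zeta$ be the orthogonal projection of $z$ onto $\theta^\perp$. By the choice of $\theta$, the probability
\[
\P(\ip{\theta+\ep\zeta}{W-\eta z}>0)=\int_{\theta^\perp}dy\int_{-\ep\ip\zeta y}^\infty F(\eta z+y+r\theta)\,dr
\]
is minimal over $\ep\in\R$ at $\ep=0$. Its derivative there must vanish, that is,
\begin{equation}\label{eq:dupin}
\int_{\theta^\perp}\ip zy\,F(\eta z+y)\,dy=0.
\end{equation}

Now take $s\in[\eta,1)$ and put $\lambda:=(1-s)/(1-\eta)\in(0,1]$. For $y\in\theta^\perp$,
\[
sz+\lambda y=(1-\lambda)z+\lambda(\eta z+y).
\]
Since $w$ is unimodal and maximal at $z$, this gives $w(sz+\lambda y)\ge w(\eta z+y)$. Moreover,
\[
\|sz+\lambda y\|^2-\|\eta z+y\|^2\le(s^2-\eta^2)\|z\|^2-2(\eta-s\lambda)\ip zy.
\]
Using also $e^x\ge1+x$, we get
\[
F(sz+\lambda y)\ge e^{-(s^2-\eta^2)\|z\|^2/2}\big(1+(\eta-s\lambda)\ip zy\big)F(\eta z+y).
\]
Integrate this over $\theta^\perp$. The linear term disappears by \eqref{eq:dupin}, and so
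\[
M(\theta,s)=\lambda^{n-1}\int_{\theta^\perp}F(sz+\lambda y)\,dy\ge\frac{q(s)}{q(\eta)}\,M(\theta,\eta).
\]
Finally, by \eqref{eq:dT} and \eqref{eq:m'},
\[
m(\eta)\ge T(\theta,\eta)-T(\theta,1)=\ip\theta z\int_\eta^1M(\theta,s)\,ds\ge-m'(\eta)\frac{Q(\eta)}{q(\eta)}.
\]
This is \eqref{eq:ode}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bound is Theorem~\ref{th:two} with $v'=0$. It remains to show that
\begin{equation}\label{eq:lower}
g_w(v)\ge R_{n-1}(v,z)\,g_w(0)\qquad\text{for }z\in B_w.
\end{equation}
If $\ip vz=0$, this follows from \eqref{eq:cosh}, because $\cosh\ge1$. Otherwise, changing the sign of $z$ if necessary, assume that $\ip vz>0$.

Suppose first that $w$ is continuous with compact support. Lemma~\ref{lem:depth} with $\theta=v/\|v\|$ and the symmetry of $W$ and $S_{n-1,z}$ show that $|\ip vW|$ stochastically dominates $|S_{n-1,z}|\ip vz$. So \eqref{eq:lower} follows from \eqref{eq:cosh}.

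Next, let $A$ be closed and $z\in A$. For $j>\|z\|$ put
\[
A_j:=\{x\in A\colon\|x\|\le j\},\qquad w_j(x):=\max\big(0,1-j\dist(x,A_j)\big).
\]
The functions $w_j$ are even, unimodal, continuous, compactly supported, and maximal at $z$. They converge to $\I_A$ pointwise and boundedly. So \eqref{eq:lower} holds for $w=\I_A$. The general case follows by \eqref{eq:layer}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:der}]
Let $\psi_z(t):=t^2/2+\ln R_0(tu,z)$. Then $\psi_0=0$, and $\psi_z(t)=\ell_a(t\ip u\theta)-\ell_a(0)$ for $z=a\theta$ with $a>0$. In the latter case $\psi_z'(0)=0$ and, by Lemma~\ref{lem:1d},
\begin{equation}\label{eq:psi}
0\le\psi_z''(t)\le\psi_z''(0)=\tau(a)\ip u\theta^2\le1.
\end{equation}
Thus $\psi_z'(t)\le t\psi_z''(0)$ for $t\ge0$, which gives the second inequality in \eqref{eq:der}.

By \eqref{eq:psi}, $\ln R_0(tu,z)$ is concave in $t$. So Theorem~\ref{th:two} yields, for $h>0$,
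\[
\ln g_w((t+h)u)-\ln g_w(tu)\le h\sup_{z\in A_w}\frac\partial{\partial t}\ln R_0(tu,z).
\]
The function $g_w$ is positive and smooth, being the convolution of the bounded function $w$ with $\vpi_n$. Dividing by $h$ and letting $h\downarrow0$ gives the first inequality in \eqref{eq:der}.

Suppose that $\kappa(u|A_w)=0$. Since $\tau$ is bounded away from $1$ on bounded intervals, there are points $a_j\theta_j\in A_w$ with $a_j\to\infty$ and $\theta_j\to u$. Then $\R u$ lies in the closure of $A_w$. As $0$ is an interior point of the convex set $A_w$, this line lies in $A_w$ itself.
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:exact} and \ref{prop:exact2}]
The validity of the bounds has been established, so we only need to approach them. For $z\ne0$ and $\ep>0$, consider the cylinder and the double cone
\begin{align*}
C_\ep&:=\{sz+y\colon|s|\le1,\ y\perp z,\ \|y\|\le\ep\},\\
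D_\ep&:=\{sz+y\colon|s|\le1,\ y\perp z,\ \|y\|\le\ep(1-|s|)\}.
\end{align*}
Both are symmetric convex bodies. Substitute $y=\ep y'$ in the first case and $y=\ep(1-|s|)y'$ in the second. By dominated convergence, for every continuous $f\colon\R^n\to\R$, as $\ep\downarrow0$,
\begin{equation}\label{eq:limit}
\begin{aligned}
\E(f(X)\mid X\in C_\ep)&\to\E f(S_{0,z}z),\\
\E(f(X)\mid X\in D_\ep)&\to\E f(S_{n-1,z}z).
\end{aligned}
\end{equation}
Since $z\in D_\ep$, the second relation and \eqref{eq:cosh} prove Proposition~\ref{prop:exact}(ii) for $z\ne0$. For $z=0$, use small balls centered at $0$ instead.

Now let $z\ne0$ be an interior point of $K$. Then $C_\ep\subseteq K$ for small $\ep$. Using \eqref{eq:cosh} and the first relation in \eqref{eq:limit}, with $f(x)=\cosh\ip yx$ and $f(x)=\ip ux\sinh(t\ip ux)$, we get
\[
\frac{g_{C_\ep}(v)}{g_{C_\ep}(v')}\to\frac{R_0(v,z)}{R_0(v',z)},\qquad
\frac d{dt}\ln g_{C_\ep}(tu)\to\frac\partial{\partial t}\ln R_0(tu,z).
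\]
The limits are continuous in $z$, and the nonzero interior points are dense in $K$. So both bounds in \eqref{eq:two} and the first bound in \eqref{eq:der} are exact over $\{\I_A\colon A\subseteq K\}$. For the other class, take $w=\I_{C_\ep}+\delta\I_K$ with $\delta>0$. This function is even and unimodal, $A_w=K$, and $g_w=g_{C_\ep}+\delta g_K$. Let $\delta\downarrow0$ and then $\ep\downarrow0$. The case $v'=0$ is Proposition~\ref{prop:exact}(i).

Finally, suppose that $\frac d{ds}\ln g_w(su)\le-\kappa s$ for all $s\ge0$ and $w\in\mathcal W$. By what we have just shown, $\psi_z'(s)\le(1-\kappa)s$ for all $z\in K$ and $s\ge0$. Divide by $s$, let $s\downarrow0$, and use \eqref{eq:psi} to get $\kappa\le\kappa(u|K)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Part~(i) is immediate from \eqref{eq:cosh}. For part~(ii), define, for $b\in(0,\infty]$ and $\omega\ge1$,
\[
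\Psi(b,\omega):=e^{-t^2/2}\,\frac{\int_0^b\cosh(tx)\,e^{-\omega x^2/2}\,dx}{\int_0^be^{-\omega x^2/2}\,dx}.
\]
Then $\Psi(b,1)=r_t(b)$. Since $\cosh tx$ strictly increases in $x\ge0$, the function $\Psi$ strictly increases in $b$. It strictly decreases in $\omega$, because $\partial\Psi/\partial\omega$ is a negative multiple of the covariance of the strictly increasing functions $\cosh tx$ and $x^2$.

Let $z\in A_w$ and $b:=\ip uz$. By symmetry we may assume that $0\le b\le a$. If $b=0$, then $R_0(tu,z)=e^{-t^2/2}<r_t(a)$. If $b>0$, put
\[
\omega:=\|z\|^2/b^2=1+\|z/b-u\|^2.
\]
By \eqref{eq:cosh},
\begin{equation}\label{eq:Psi}
R_0(tu,z)=\Psi(b,\omega)\le\min\big(\Psi(b,1),\Psi(a,\omega)\big)\le r_t(a).
\end{equation}
This proves that $U(tu|A_w)\le r_t(a)$.

If equality holds, then \eqref{eq:Psi} and strict monotonicity give points $z_j\in A_w$ with $b_j\to a$ and $\omega_j\to1$. For $|s|<a$, the points $sz_j/b_j$ eventually belong to $A_w$, and they converge to $su$. So $\{su\colon|s|<a\}$ lies in the closure of $A_w$, and hence in $A_w$, because $0$ is an interior point. Conversely, if this set lies in $A_w$, then $U(tu|A_w)\ge\sup_{0<s<a}r_t(s)=r_t(a)$.
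\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:explicit}]
We may assume that $K$ is closed. Put $d:=\|v-p\|$, $b:=\|p\|$ and $\beta:=\ip{v-p}p$. The nearest point satisfies $\ip{v-p}{z-p}\le0$ for all $z\in K$. By symmetry, $|\ip{v-p}z|\le\beta$ for all $z\in K$.

\emph{Upper bound.} Fix $z\in K$ and let $a:=\|z\|$. For $|s|\le1$,
\[
\|v-sz\|^2\ge d^2+2\beta(1-|s|)+\|p-sz\|^2.
\]
Hence $R_0(v,z)\le e^{-d^2/2}N/D$, where $f(s):=e^{-\|p-sz\|^2/2}$ and
\[
N:=\int_{-1}^1e^{-\beta(1-|s|)}f(s)\,ds,\qquad D:=\int_{-1}^1e^{-s^2a^2/2}\,ds.
\]
By \eqref{eq:R0}, $N\le\int_{-1}^1f=R_0(p,z)D\le D$. It remains to prove that $\beta N\le(b+2)D$.

First, $D\ge2/(1+a)$. This is clear for $a=0$, and otherwise it is equivalent to $\int_0^ae^{-y^2/2}\,dy\ge a/(1+a)$. For $a\le2$ the latter holds because $e^{-y^2/2}\ge e^{-y}\ge(1+y)^{-2}$ on $[0,2]$. For $a>2$ it holds because $\int_0^2e^{-y^2/2}\,dy>1$.

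Second, since $f\le1$ and $xe^{-x^2/2}\le e^{-1/2}$, for $|s|\le1$ we have
\[
(1+a)|s|f(s)\le1+b+\|p-sz\|f(s)\le1+b+e^{-1/2}.
\]
Now split the integrand of $N$ according to $1=(1-|s|)+|s|$. Using $xe^{-x}\le e^{-1}$ and $\int_{-1}^1\beta e^{-\beta(1-|s|)}\,ds\le2$, we obtain
\[
\beta N\le e^{-1}\int_{-1}^1f+\frac{2(1+b+e^{-1/2})}{1+a}\le(b+1+e^{-1}+e^{-1/2})D\le(b+2)D.
\]

\emph{Lower bound.} Let $h\in(0,1]$ be the minimum in \eqref{eq:V}, so that $\beta h\le b+2$. We have
\[
\|v-(1-y)p\|^2=d^2+2\beta y+b^2y^2.
\]
In the numerator of $R_0(v,p)$ keep only the values $s=y-1$ with $0\le y\le h$, and substitute $y=hx$. This gives
\[
R_0(v,p)\ge he^{-d^2/2}\,\frac{\int_0^1e^{-(b+2)x-b^2x^2/2}\,dx}{2\int_0^1e^{-b^2x^2/2}\,dx}
=\frac{V(v|K)}2\,\E e^{-(b+2)|S_{0,p}|}.
\]
The density of $|S_{0,p}|$ is nonincreasing on $[0,1]$, so $\E|S_{0,p}|\le1/2$. For $b>0$, the variable $bS_{0,p}$ is standard normal conditioned on $[-b,b]$, so $b\E|S_{0,p}|\le\sqrt{2/\pi}<0.8$. By Jensen's inequality,
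\[
U(v|K)\ge R_0(v,p)\ge\tfrac12e^{-1.8}\,V(v|K)\ge\tfrac1{13}V(v|K).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:banach}]
The set $C\cap H$ is closed in $H$, and the above proof of $U\le V$ is valid in any Hilbert space. So only the first inequality needs an argument, and by Corollary~\ref{cor:A} we may assume that $\dim H=\infty$.

Choose an orthonormal basis $(e_k)$ of $H$ with $v=te_1$. By \cite[Theorem~3.5.1]{bogachev}, we may take $G$ to be the almost sure limit of $G_j:=\sum_{k\le j}\xi_ke_k$, with independent standard normal $\xi_k$. Since $C$ is closed, $\limsup_j\I_C(G_j)\le\I_C(G)$ almost surely. On the other hand, Anderson's inequality \cite[Theorem~2.8.10]{bogachev}, applied to $G_j$ conditionally on $G-G_j$, gives $\P(G\in C)\le\P(G_j\in C)$. These two facts imply that $\I_C(G_j)\to\I_C(G)$ in probability. Consequently,
\[
\P(G_j\in v+C)=\E\I_C(G_j)e^{-t\xi_1-t^2/2}\to\E\I_C(G)e^{-t\xi_1-t^2/2}=\P(G\in v+C),
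\]
and likewise $\P(G_j\in C)\to\P(G\in C)$. Apply Corollary~\ref{cor:A} to $G_j$ and the intersection of $C$ with the span of $e_1,\dots,e_j$, and let $j\to\infty$.
\end{proof}

\end{document}
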